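\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bw}{\boldsymbol{\omega}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\Ts}{T^{\sharp}}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Var}{Var}

\title{Sample-preserving reductions between\\ tensor completion and random XOR}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\tableofcontents\newpage

\begin{abstract}
We study how many noisy entries a polynomial-time algorithm needs to complete an order-$d$, $N\times\cdots\times N$ tensor. Ghadermarzy, Plan and Y{\i}lmaz showed that $O(dN)$ entries suffice for an estimator constrained in the atomic M-norm, while the known efficient methods use about $N^{d/2}$. This gap is attributed to the hardness of random XOR problems. We prove two converse reductions that preserve the exponent of the sample size. First, any algorithm that strongly refutes $d$-XOR with $m$ clauses yields an algorithm that completes every tensor of bounded M-norm to fixed accuracy from $O(m)$ entries. For arbitrary sampling distributions and bounded, possibly misspecified data, completion and randomized refutation are equivalent. Second, for $N\le m\le N^{d/2-\varepsilon}$, any algorithm that detects a noisy rank-one sign tensor from $m$ entries yields an algorithm that recovers it exactly from $O(mN^{\varepsilon})$ entries. Thus the search and decision versions of sparse learning parity with noise have the same sample exponent. Earlier reductions lost a fixed power of $N$ and gave no information for tensors of order three.
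\end{abstract}

\section{Introduction}\label{sec:intro}
Data indexed by three or more variables occur in imaging, seismology and recommendation systems, and often only a small part of the resulting tensor can be measured. Tensor completion is the task of predicting the unmeasured entries. It is feasible when the tensor is close to one of low rank: an order-$d$ tensor with side length $N$ and bounded rank has $N^d$ entries but only $O(dN)$ parameters.

There are two sample sizes to determine: the number of entries needed by an arbitrary estimator, and the number needed by an efficient one. For matrices of bounded rank they essentially agree. For tensors, Ghadermarzy, Plan and Y{\i}lmaz \cite{GPY} showed that the first is linear in $N$. If a tensor has entries bounded by $\alpha$ and M-norm at most $R$, and $m$ entries are observed with noise level $\sigma$, their constrained least squares estimator has mean squared error
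\begin{equation}\label{eq:gpy}
O\Big((\alpha+\sigma)R\sqrt{dN/m}\Big)
\end{equation}
under every sampling distribution. They left open what can be achieved in polynomial time.

The known efficient methods for noisy data use about $N^{d/2}$ entries. The standard explanation is due to Barak and Moitra \cite{BM}. Each entry of a rank-one sign tensor is a parity of $d$ bits, so a better completion method would give a better algorithm for random $d$-XOR. This explanation runs in one direction. An XOR algorithm returns a single number or a single bit, whereas completion asks for a whole tensor, and completion might be harder for additional reasons. The known reductions in the other direction either cube the sample size or multiply it by $N$. For $d=3$, where the entire question lies between $N$ and $N^{3/2}$, such reductions say nothing.

We give reductions without this loss. They treat the XOR algorithm as a black box, so they apply whether it is convex, spectral, algebraic, or not yet discovered. Our contributions are as follows.
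\begin{itemize}
\item Any computable upper bound on the value of an XOR instance gives an estimator satisfying \eqref{eq:gpy}, with $\sqrt{dN/m}$ replaced by the mean of that upper bound on random labels. The upper bound need not be convex or stable, and it need not come with a solution.
\item For arbitrary sampling distributions and bounded data, efficient completion and efficient certification of XOR values need the same number of samples, up to factors depending only on the accuracy.
\item For noisy rank-one sign tensors, detection and exact completion have the same polynomial-time sample exponent. This holds for every $d\ge3$ and throughout the range from $N$ to $N^{d/2}$. The detector only needs advantage $4m^2/N^d$, which is the order of the advantage obtained by looking for a repeated entry.
\end{itemize}
These results identify the obstacle to efficient completion. They do not decide whether the XOR problems are in fact hard.

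\subsection{Notations and basics on tensors}
The order $d\ge3$ is fixed. An index is a tuple $\omega=(\omega(1),\dots,\omega(d))\in[N]^d$. The set $T_\pm$ consists of the rank-one sign tensors $X=x^{(1)}\circ\cdots\circ x^{(d)}$ with $x^{(a)}\in\{\pm1\}^N$, which we call atoms. The M-norm is the norm whose unit ball is $\mathrm{conv}(T_\pm)$. A tensor of CP rank $r$ satisfies
\begin{equation}\label{eq:rank}
\|T\|_M\le r^{3(d-1)/2}\|T\|_\infty
\end{equation}
by \cite[Theorem 7]{GPY}. For a distribution $\Pi$ on $[N]^d$ we write $\|T\|_\Pi^2=\E_{\omega\sim\Pi}T_\omega^2$. The projection of $\R$ onto $[-\alpha,\alpha]$ is $\clip_\alpha$, and $\clip=\clip_1$. Algorithms may be randomized, and arithmetic on real observations has unit cost.

An \emph{XOR instance} with $m$ clauses is a list of indices $\bw=(\omega_1,\dots,\omega_m)$, possibly with repetitions, together with labels $b\in\{\pm1\}^m$. Its value is
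\[
\val(\bw,b)=\max_{X\in T_\pm}\frac1m\sum_{t=1}^m b_tX_{\omega_t}\in[0,1].
\]
The largest fraction of the parity equations $X_{\omega_t}=b_t$ that can be satisfied is $(1+\val)/2$. The value is also the dual M-norm of the sparse tensor obtained by adding $b_t/m$ at each $\omega_t$.

\begin{dfn}\label{def:cert}
A \emph{certifier} for $m$ clauses is an algorithm $V$ with output in an interval $[0,B]$ such that
\[
\E\,V(\bw,b)\ge\val(\bw,b)\qquad\text{for every instance }(\bw,b),
\]
where the expectation is over the coins of $V$. Its \emph{cost} $\rho(V,\Pi)$ is its expected output when $\omega_1,\dots,\omega_m$ are drawn independently from $\Pi$ and $b$ is uniform and independent of them.
\end{dfn}

The certifier $V=\val$ has the smallest possible cost. That cost is the Rademacher complexity of the M-norm ball, which is at most $\sqrt{2dN/m}$.

\subsection{Simplified statement of the equivalences}
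We observe independent copies of a pair $(\omega,Y)$, where $\omega\sim\Pi$ and $\E[Y\mid\omega]=\Ts_\omega$. The advantage of a test is the absolute difference between its acceptance probabilities under the two hypotheses.

\begin{thm}\label{thm:simple}
Fix $d\ge3$ and $1\le c<d/2$.

\emph{(i)} The following are equivalent.
\begin{enumerate}
\item[(a)] For every $\gamma>0$ there is a polynomial-time certifier for $O(N^c)$ clauses, with $B=O(1)$, whose cost is at most $\gamma$ for every $\Pi$.
\item[(b)] For all $R,\varepsilon>0$ there is a polynomial-time estimator which, for every law of $(\omega,Y)$ with $|Y|\le1$, uses $O(N^c)$ observations and satisfies
\[
\E\|\hat T-\Ts\|_\Pi^2\le\min_{\|T\|_M\le R}\|T-\Ts\|_\Pi^2+\varepsilon .
\]
\end{enumerate}
Moreover, if \emph{(a)} holds for uniform $\Pi$, then \emph{(b)} holds for uniform $\Pi$.

\emph{(ii)} Fix $\sigma>0$. Let $\Pi$ be uniform and $Y=X_\omega+\sigma\xi$, where $X\in T_\pm$ and $\xi$ is standard normal. The following are equivalent.
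\begin{enumerate}
\item[(a)] For every $c'>c$, a polynomial-time test distinguishes $N^{c'}$ observations of a uniformly random $X$ from observations multiplied by independent random signs, with advantage at least $1/10$ for all large $N$.
\item[(b)] For every $c'>c$, a polynomial-time algorithm recovers each $X\in T_\pm$ exactly from $N^{c'}$ observations, with probability $1-o(1)$.
\end{enumerate}
\end{thm}

\begin{rem}[{\bf what is new}]
In both parts, the implication from (b) to (a) is a standard hold-out argument. The new implications are those from (a) to (b). Their quantitative forms are Theorems \ref{thm:complete} and \ref{thm:detect}.
\end{rem}

\subsection{Organization}
Section \ref{sec:related} reviews earlier work. Section \ref{sec:cert} constructs certifiers and turns them into prediction rules. Sections \ref{sec:complete} and \ref{sec:detect} state the two reductions, and Section \ref{sec:compare} compares them with earlier ones. Section \ref{sec:lower} gives the matching lower bound for completion. All proofs are collected in Section \ref{sec:proofs}.

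\section{Related work}\label{sec:related}
\subsection{Past results on tensor completion}
The M-norm analysis of \cite{GPY} was extended to deterministic sampling in \cite{HLRZ}. Hamaguchi and Tanigawa \cite{HT} showed that $(1+o(1))N\log N$ random entries determine a generic tensor of fixed rank. Neither result comes with an efficient algorithm. Alternating minimization \cite{JO}, sums of squares \cite{BM,PS} and spectral methods \cite{MS} have polynomial-time guarantees at about $N^{d/2}$ entries. Fewer entries suffice for noiseless rank-one tensors, by Gaussian elimination \cite{GL}, and for sampling schemes that observe entries in correlated pairs \cite{LMSZ}.

\subsection{Random XOR}
Hardness of random XOR is assumed in two standard forms. The refutation form, which goes back to Feige \cite{Feige}, says that one cannot efficiently prove that a random instance has small value. The detection form, used by Alekhnovich \cite{Alekhnovich} and known as sparse learning parity with noise, says that noisy parities of a hidden assignment look like random labels.

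Refutation is possible in time $N^{O(\ell)}$ with about $N(N/\ell)^{d/2-1}$ clauses, for random indices \cite{RRS} and for arbitrary ones \cite{GKM}. Similar tradeoffs hold for recovering a planted assignment \cite{BHLM,SH}. These results concern particular algorithms. Bresler and Harbuzova \cite{BH} give reductions between XOR and tensor PCA problems of different orders and densities. Reductions from learning to refutation appear in \cite{Vadhan,KL}, and reductions from search to decision in \cite{Applebaum,BSV,BRT}. We return to these in Section \ref{sec:compare}.

\subsection{Sources of the techniques}
Cover \cite{Cover} showed how to predict a binary sequence from a potential that changes little when one bit changes. Evaluating such a potential by filling in the future at random is a standard method in online learning \cite{CS,RSS}. We remove the stability requirement by overwriting the influential bits. Overwriting of this kind is familiar from attacks on coin tossing and from computational concentration of measure \cite{EMM}.

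The second reduction begins with the hybrid argument of Yao \cite{Yao}, in differential form. Its analytic tool is the variance identity for Poisson processes \cite{LP}.

\section{Certifiers and sequential prediction}\label{sec:cert}
\subsection{From refutation to certification}
A \emph{$\gamma$-refuter} is an algorithm that answers ``refuted'' only on instances of value at most $\gamma$. It is allowed to give no answer.

\begin{lem}\label{lem:refute}
Let $0<\gamma\le1/2$, $s=\lceil\log_2(1/\gamma)\rceil$ and $m_0\ge2\gamma^{-2}\ln(2s)$. Suppose that a $\gamma$-refuter succeeds with probability at least $1/2$ on $m_0$ clauses with indices from $\Pi$ and uniform labels. Then for every $m\ge sm_0$ there is a certifier for $m$ clauses that makes $s$ calls to the refuter and has $B=2$ and $\rho(V,\Pi)\le4\gamma$.
\end{lem}

Guruswami, Kothari and Manohar \cite[Theorem 1.5]{GKM} give, for $2d\le\ell\le N$, a $\gamma$-refuter running in time $N^{O(\ell)}$. For every list of at least $N(N/\ell)^{d/2-1}(\gamma^{-1}\log N)^{O_d(1)}$ distinct indices, it succeeds with probability at least $0.99$ over uniform labels. This has the following consequence.

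\begin{lem}\label{lem:gkm}
There is a constant $C_d$ with the following property. If $2d\le\ell\le N$, $0<\gamma\le1/2$ and
\begin{equation}\label{eq:gkm}
m\ge N(N/\ell)^{d/2-1}(\gamma^{-1}\log N)^{C_d},
\end{equation}
then there is a certifier for $m$ clauses with $B=2$, running time $N^{O(\ell)}m^{O(1)}$, and cost at most $6\gamma$ for every $\Pi$.
\end{lem}

\subsection{Prediction from an arbitrary upper bound}\label{sec:rule}
Let $F:\{\pm1\}^m\to\R$. Extend $F$ to shorter sequences by averaging over the missing signs, so that $F(\emptyset)$ is its mean. Labels $b_1,\dots,b_m$ arrive one at a time. The following rule predicts each label and keeps its own record $\tilde b$ of the past. At step $t$:
\begin{enumerate}
\item Compute an estimate $\hat a_t$ of $a_t=\frac12\big(F(\tilde b_{<t},1)-F(\tilde b_{<t},-1)\big)$.
\item Predict $p_t=\clip(\hat a_t)$, and then receive $b_t$.
\item Record $\tilde b_t=b_t$ if $|\hat a_t|\le1$, and $\tilde b_t=-p_t$ otherwise.
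\end{enumerate}

\begin{lem}\label{lem:predict}
Let $c\in[-1,1]^m$ satisfy $F(b')\ge\langle b',c\rangle$ for all $b'\in\{\pm1\}^m$. For every sequence of labels and estimates,
\[
\sum_{t=1}^m b_t(c_t-p_t)\le F(\emptyset)+\sum_{t=1}^m|a_t-\hat a_t|.
\]
\end{lem}

When $|a_t|\le1$ always holds, this is Cover's rule. For a general $F$, a step with $|\hat a_t|>1$ may put a false label in the record. It also lowers the potential by enough to pay for that label.

\section{Tensor completion from a certifier}\label{sec:complete}
\subsection{Observation model}
The data $(\omega_t,Y_t)$, $t\in[m]$, are independent copies of $(\omega,Y)$. The law $\Pi$ of $\omega$ is arbitrary and is not given to the estimator. We consider two models.
\begin{itemize}
\item \emph{Additive noise.} Here $Y=\Ts_\omega+\sigma\xi$ with $\|\Ts\|_\infty\le\alpha$ and $\|\Ts\|_M\le R$. The variable $\xi$ is symmetric, independent of $\omega$, and satisfies $\E\xi^2\le1$. This includes the Gaussian model of \cite{GPY}.
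\item \emph{Bounded data.} We assume only $|Y|\le\alpha$, and put $\Ts_\omega=\E[Y\mid\omega]$ and $\sigma=0$.
\end{itemize}

\subsection{The estimator}
Let $V$ be a certifier for $m$ clauses. Put $\Lambda=2(\alpha+\sigma)$ and draw $U_1,\dots,U_m$ independently and uniformly from $[-\Lambda,\Lambda]$. Run the rule of Section \ref{sec:rule} with $F(b)=m\,\E V(\bw,b)$, as follows. The estimate $\hat a_t$ is the average of $\lceil m^4B^2\rceil$ independent copies of
\begin{equation}\label{eq:mc}
\frac m2\Big(V\big(\bw,(\tilde b_{<t},1,b')\big)-V\big(\bw,(\tilde b_{<t},-1,b')\big)\Big),
\qquad b'\text{ uniform in }\{\pm1\}^{m-t}.
\end{equation}
Given the prediction $p_t$, set
\[
y_t=Rp_t,\qquad b_t=\sign(Y_t-y_t+U_t).
\]
Thus $y_t=y_t(\bw,Y_{<t},\zeta)$, where $\zeta$ denotes all the auxiliary randomness. Let $\bw^{t\leftarrow\omega}$ be the list $\bw$ with $\omega_t$ replaced by $\omega$. The estimator is
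\begin{equation}\label{eq:est}
\hat T_\omega=\frac1m\sum_{t=1}^m\clip_\alpha\Big(y_t\big(\bw^{t\leftarrow\omega},Y_{<t},\zeta\big)\Big).
\end{equation}
Each term is computed by running the rule again on the modified list. The number of calls to $V$ and the additional time are polynomial in $N$, $m$ and $B$.

\begin{thm}\label{thm:complete}
Let $V$ be any certifier for $m$ clauses and let $\rho=\rho(V,\Pi)$. Under additive noise, the estimator \eqref{eq:est} satisfies
\begin{equation}\label{eq:add}
\E\|\hat T-\Ts\|_\Pi^2\le6(\alpha+\sigma)R\Big(\rho+\frac1m\Big).
\end{equation}
For bounded data it satisfies
\begin{equation}\label{eq:agn}
\E\|\hat T-\Ts\|_\Pi^2\le\min_{\|T\|_M\le R}\|T-\Ts\|_\Pi^2+4\alpha R\Big(\rho+\frac1m\Big).
\end{equation}
\end{thm}

The estimator uses exactly as many entries as the certifier uses clauses. Taking $V=\val$ recovers \eqref{eq:gpy} in expectation. Lemmas \ref{lem:refute} and \ref{lem:gkm} give the next two corollaries. By \eqref{eq:rank}, both apply to every rank-$r$ tensor with $R=r^{3(d-1)/2}\alpha$.

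\begin{cor}\label{cor:refute}
If the refuter in Lemma \ref{lem:refute} runs in polynomial time, then $sm_0$ entries suffice to achieve $\E\|\hat T-\Ts\|_\Pi^2\le30(\alpha+\sigma)R\gamma$ in polynomial time under additive noise.
\end{cor}

\begin{cor}\label{cor:gkm}
Under \eqref{eq:gkm} and additive noise, there is an estimator running in time $N^{O(\ell)}m^{O(1)}$ with $\E\|\hat T-\Ts\|_\Pi^2\le42(\alpha+\sigma)R\gamma$ for every $\Pi$.
\end{cor}

\begin{rem}
The proof of Theorem \ref{thm:complete} uses only that $T_\pm$ is a symmetric class of functions with values in $[-1,1]$. For any such class, an efficient upper bound on the supremum in the Rademacher complexity gives an efficient predictor with the corresponding risk bound.
\end{rem}

\section{Exact completion from a detector}\label{sec:detect}
A certifier must be correct on every instance. We now assume only a test that separates two particular distributions.

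Let $\nu$ be a law on $\R$ that can be sampled in polynomial time. It may depend on $N$. Assume $\theta=\E\sign(Z)>0$ for $Z\sim\nu$. An observation of $X\in T_\pm$ is a pair
\begin{equation}\label{eq:planted}
(\omega,\,X_\omega Z),\qquad\omega\text{ uniform in }[N]^d,\quad Z\sim\nu\text{ independent of }\omega.
\end{equation}
The choice $\nu=\mathcal N(1,\sigma^2)$ gives additive Gaussian noise. A law on $\{\pm1\}$ gives sparse learning parity with noise rate $(1-\theta)/2$. A \emph{null observation} has an independent uniform sign in place of $X_\omega$. A \emph{detector} is a test between $m$ observations of a uniformly random atom and $m$ null observations.

\begin{thm}\label{thm:detect}
For $d\ge3$ and $\varepsilon>0$ there is a constant $C=C(d,\varepsilon)$ with the following property. Let $N\le m\le N^{d/2-\varepsilon}$, and let $A$ be a detector for $m$ observations with advantage at least $4m^2/N^d$. Then there is an algorithm that recovers each $X\in T_\pm$ exactly, with probability $1-o(1)$, from
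\[
mN^{\varepsilon}+C\,\theta^{-2}N\log N
\]
observations \eqref{eq:planted}. It makes at most $N^C$ calls to $A$, and its additional running time is polynomial in $N$ and $1/\theta$.
\end{thm}

\begin{cor}\label{cor:weak}
Let $N\le m\le N^{d/2-\varepsilon}$. Suppose that a polynomial-time estimator uses $m-1$ observations of a uniformly random atom $X$ and returns $\hat T$ with $\|\hat T\|_\infty\le1$ and
\[
\frac{\E\langle\hat T,X\rangle}{N^d}\ge\frac{8m^2}{\theta N^d}.
\]
Then exact recovery is possible in polynomial time with the sample size of Theorem \ref{thm:detect}.
\end{cor}

So even an estimator with polynomially small correlation can be upgraded to an exact one, at an arbitrarily small cost in the sample exponent.

\begin{rem}[{\bf idea of the proof}]
Insert one artificial observation at $\omega$ and change its sign. On average, the resulting change in the output of the detector is proportional to $X_\omega$. The effect is tiny, and measuring it on fresh samples costs a polynomial factor. We instead average over many subsamples of one slightly larger sample. This average may be dominated by its own fluctuation. In that case the variance identity shows that the detector responds strongly to some larger configuration of inserted observations. After boundedly many enlargements we reach a configuration whose mean effect dominates its fluctuation. By symmetry, that effect reveals a parity of the hidden signs.
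\end{rem}

\section{Comparison to past results}\label{sec:compare}
Barak and Moitra \cite{BM} obtain an estimator from a refutation argument by placing that argument inside a convex relaxation of the atomic norm. This works for certificates that a tractable relaxation captures. A guarantee like Corollary \ref{cor:gkm} can also be reached in this way, using the sum-of-squares form of \cite{GKM}. Theorem \ref{thm:complete} places no condition on the form of the certificate.

The closest general result is that of Kothari and Livni \cite{KL}; see Vadhan \cite{Vadhan} for the noiseless case. They turn a refuter for $m$ samples into a weak predictor with advantage of order $1/m$, and then boost it, using about $m^3$ samples. Their refuter need only be sound on independent, identically distributed data, which is a weaker requirement than ours. With soundness on every instance, as is usual for XOR refutation, Theorem \ref{thm:complete} replaces $m^3$ by $m$. Since $m$ is at least of order $N$, a cubic reduction cannot go below $N^{d/2}$ for any $d\le6$.

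The search-to-decision reduction of Applebaum \cite{Applebaum} also has cubic loss. Bogdanov, Sabin and Vasudevan \cite{BSV} use $m^{1+O(1/d)}$ samples, with running time exponential in a power of $m$. Bogdanov, Rosen and Tan \cite{BRT} turn a detector of order $d$ into a recovery algorithm of order $d+1$ that uses about $Nm$ samples. This is informative when $m\ll N^{(d-1)/2}$, which excludes $d=3$. Theorem \ref{thm:detect} keeps the order and the noise law, and it covers every exponent below $d/2$. These earlier papers use a single hidden vector in all modes. Remark \ref{rem:sym} explains the changes needed for that variant.

\section{Computational lower bound}\label{sec:lower}
A certifier is also necessary for completion. The argument below is the usual passage from learning to refutation \cite{DLS,KL}, adapted to Definition \ref{def:cert}.

\begin{thm}\label{thm:lower}
Let $0<\varepsilon\le1$. Suppose that an estimator uses $m$ observations and satisfies
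\[
\E\|\hat T-\Ts\|_\Pi^2\le\min_{\|T\|_M\le1}\|T-\Ts\|_\Pi^2+\varepsilon
\]
for every law of $(\omega,Y)$ with $|Y|\le1$. Then there is a certifier for $\lceil m/\varepsilon\rceil$ clauses that calls the estimator once, has $B=2/\sqrt\varepsilon$, and has cost at most $\frac32\sqrt\varepsilon+m^{-1/2}$ for every $\Pi$.
\end{thm}

\section{Proofs}\label{sec:proofs}
\subsection{Proof of Lemma \ref{lem:refute}}
Choose $s$ disjoint blocks of $m_0$ clauses uniformly at random and run the refuter on each. Output $2\gamma$ if some block is refuted, and output $2$ otherwise.

If $\val\le2\gamma$, the output is always at least $\val$. If $\val>2\gamma$, fix an atom attaining the value. By Hoeffding's inequality for sampling without replacement \cite{Hoeffding}, its correlation with a given block is at most $\gamma$ with probability at most $e^{-m_0\gamma^2/2}\le1/(2s)$. So with probability at least $1/2$ no block can be refuted, and $\E V\ge1\ge\val$. Hence $V$ is a certifier.

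On a random instance the blocks are independent, so the cost is at most $2\gamma+2\cdot2^{-s}\le4\gamma$. \qed

\subsection{Proof of Lemma \ref{lem:gkm}}
Let $m_0$ be the number of clauses required by the refuter of \cite{GKM}, enlarged if necessary to meet the condition of Lemma \ref{lem:refute}. The preceding proof gives a certifier with mean at most $4\gamma$ on every fixed list of at least $sm_0$ distinct indices. Put $k=\lceil\gamma^{-2}\rceil$, and choose $C_d$ so that \eqref{eq:gkm} implies $m\ge ksm_0/\gamma$.

The quantity $m\cdot\val$ is subadditive over a partition of the clauses, so we may bound the parts separately. An index $\omega$ with multiplicity $k_\omega>k$ contributes at most $|\sum_{t:\omega_t=\omega}b_t|$. For uniform labels, these bounds have total mean at most $\sum\sqrt{k_\omega}\le\gamma m$.

Split the remaining clauses into at most $k$ lists of distinct indices, without looking at the labels. Bound each list with fewer than $sm_0$ clauses by its length; these lengths total at most $\gamma m$. Bound each other list by its length times the output of the certifier above; these bounds have total mean at most $4\gamma m$. Output the sum of all the bounds divided by $m$. \qed

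\subsection{Proof of Lemma \ref{lem:predict}}
We claim that at every step
\begin{equation}\label{eq:step}
\tilde b_t\hat a_t+|b_t-\tilde b_t|\le b_tp_t.
\end{equation}
If $|\hat a_t|\le1$, the two sides are equal. Otherwise $p_t=\sign(\hat a_t)$ and $\tilde b_t=-p_t$, so the left side is $-|\hat a_t|+1+b_tp_t\le b_tp_t$.

By the definition of $a_t$, we have $F(\tilde b_{\le t})-F(\tilde b_{<t})=\tilde b_ta_t$. Therefore
\[
\langle b,c\rangle\le\langle\tilde b,c\rangle+\sum_t|b_t-\tilde b_t|
\le F(\tilde b)+\sum_t|b_t-\tilde b_t|
=F(\emptyset)+\sum_t\big(\tilde b_ta_t+|b_t-\tilde b_t|\big).
\]
Replacing $a_t$ by $\hat a_t$ costs at most $|a_t-\hat a_t|$, and \eqref{eq:step} finishes the proof. \qed

\subsection{Proof of Theorem \ref{thm:complete}}
Write $\bar y_t=\clip_\alpha(y_t)$. If $\omega\sim\Pi$ is independent of everything else, then $(\bw^{t\leftarrow\omega},Y_{<t},\zeta)$ has the same law as $(\bw,Y_{<t},\zeta)$. Jensen's inequality gives
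\begin{equation}\label{eq:batch}
\E\|\hat T-\Ts\|_\Pi^2\le\frac1m\sum_t\E(\bar y_t-\Ts_{\omega_t})^2.
\end{equation}

Fix $T$ with $\|T\|_M\le R$. Since $T/R\in\mathrm{conv}(T_\pm)$, the vector $c_t=T_{\omega_t}/R$ satisfies the hypothesis of Lemma \ref{lem:predict}. Given $\bw$ and the past, the variable \eqref{eq:mc} has mean $a_t$ and absolute value at most $mB/2$. Hence $\E|a_t-\hat a_t|\le1/m$. Also $\E F(\emptyset)=m\rho$. The lemma yields
\begin{equation}\label{eq:regret}
\frac1m\sum_t\E\,b_t(T_{\omega_t}-y_t)\le R\Big(\rho+\frac1m\Big).
\end{equation}

Let $h$ be the Huber function, with $h(u)=u^2$ for $|u|\le\Lambda$ and $h(u)=2\Lambda|u|-\Lambda^2$ otherwise. It is convex, and
\[
h'(u)=2\Lambda\clip(u/\Lambda)=2\Lambda\,\E\sign(u+U_t).
\]
Convexity gives $h(Y_t-y_t)-h(Y_t-T_{\omega_t})\le h'(Y_t-y_t)(T_{\omega_t}-y_t)$. The variable $U_t$ is independent of $(\omega_t,Y_t,y_t)$, so \eqref{eq:regret} implies
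\begin{equation}\label{eq:huber}
\frac1m\sum_t\E\big[h(Y_t-y_t)-h(Y_t-T_{\omega_t})\big]\le2\Lambda R\Big(\rho+\frac1m\Big).
\end{equation}
Below we use that $Y_t$ and $y_t$ are conditionally independent given $\omega_t$.

\subsubsection*{Bounded data}
Here $\Lambda=2\alpha$ and $|Y_t-\bar y_t|\le\min(|Y_t-y_t|,\Lambda)$. Hence $h(Y_t-y_t)\ge(Y_t-\bar y_t)^2$. Since $h(u)\le u^2$ for all $u$, the $t$-th term of \eqref{eq:huber} is at least
\[
\E(Y_t-\bar y_t)^2-\E(Y_t-T_{\omega_t})^2=\E(\bar y_t-\Ts_{\omega_t})^2-\|T-\Ts\|_\Pi^2.
\]
Together with \eqref{eq:batch}, this proves \eqref{eq:agn}.

\subsubsection*{Additive noise}
Take $T=\Ts$ and put $H(u)=\E h(\sigma\xi-u)$. This function is even and convex, and its derivative is Lipschitz. For almost every $|u|\le2\alpha$,
\[
H''(u)=2\,\PP(|\sigma\xi-u|\le\Lambda)\ge2\,\PP(|\xi|\le2)\ge\frac32 .
\]
Thus $H(u)-H(0)\ge\frac34\min(u^2,4\alpha^2)$ for all $u$. We have $|\bar y_t-\Ts_{\omega_t}|\le\min(|y_t-\Ts_{\omega_t}|,2\alpha)$, so the $t$-th term of \eqref{eq:huber} is at least $\frac34\E(\bar y_t-\Ts_{\omega_t})^2$. Since $\frac43\cdot2\Lambda\le6(\alpha+\sigma)$, inequality \eqref{eq:batch} gives \eqref{eq:add}. \qed

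\subsection{Proof of Theorem \ref{thm:detect}}
Set
\[
n=2m,\qquad L=N^{\varepsilon/2},\qquad q=\lceil12d/\varepsilon\rceil,
\]
so that $L^{q/2}\ge N^{3d}$. Implied constants depend only on $d$ and $\varepsilon$, and $N$ is large. In particular $n^2\le N^d$.

A \emph{point} is a pair $e=(\omega,z)\in[N]^d\times\R$, and $z$ is its \emph{mark}. The \emph{vertices} of the point are the $d$ pairs $(a,\omega(a))$. An \emph{even cover} is a nonempty multiset of points in which every vertex occurs an even number of times. For a multiset $S$ and an atom $X$, let $X\cdot S$ be obtained by replacing each $(\omega,z)$ by $(\omega,X_\omega z)$.

\subsubsection{Symmetrizing the detector}
Consider the following test on a finite multiset $S$. Reject if $S$ has fewer than $m$ points or contains an even cover of at most $q+1$ points. Otherwise, permute $[N]$ uniformly and independently in each mode, multiply by a uniformly random atom, and run $A$ on a uniformly random ordered selection of $m$ points. The check for even covers takes polynomial time because $q$ is fixed.

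Let $D(S)\in[0,1]$ be the acceptance probability. Then $D$ is invariant under permutations within each mode, and
\begin{equation}\label{eq:gauge}
D(X\cdot S)=D(S)\qquad\text{for all }X\in T_\pm.
\end{equation}

For $\lambda\in[0,1]$, let $\nu_\lambda$ be the law of $Z\sim\nu$ after its sign is flipped with probability $(1-\lambda)/2$. Let $S_\lambda$ be a Poisson process with intensity $\mu_\lambda=n\cdot\mathrm{Unif}([N]^d)\otimes\nu_\lambda$, and put $\Phi(\lambda)=\E D(S_\lambda)$.

The expected number of even covers of size $j$ in $S_\lambda$ is zero for odd $j$, is $n^2/(2N^d)$ for $j=2$, and is $O\big((nN^{-d/2})^j\big)$ for $4\le j\le q+1$. Also $\PP(|S_\lambda|<m)\le e^{-m/4}$. So the initial rejection has probability at most $3m^2/N^d$. Each of $\Phi(1)$ and $\Phi(0)$ therefore lies below the corresponding acceptance probability of $A$ by at most this amount. It follows that
\begin{equation}\label{eq:adv}
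|\Phi(1)-\Phi(0)|\ge m^2/N^d\ge N^{2-d}.
\end{equation}

For a point $e_0=(\omega_0,z_0)$ define
\[
G(S;e_0)=\tfrac12\big[D(S+(\omega_0,z_0))-D(S+(\omega_0,-z_0))\big].
\]
Condition on $|S_\lambda|$, differentiate the product measure in $\lambda$, and use $j\,\PP(|S_\lambda|=j)=n\,\PP(|S_\lambda|=j-1)$. This gives
\[
\Phi'(\lambda)=n\,\E\,G(S_\lambda;e_0),\qquad|\Phi''(\lambda)|\le n^2,
\]
where $\omega_0$ is uniform and $z_0\sim\nu$, independently of each other and of $S_\lambda$. By \eqref{eq:adv} and the mean value theorem, some multiple $\lambda\in[0,1]$ of $N^{-2d}$ satisfies
\begin{equation}\label{eq:deriv}
|\Phi'(\lambda)|\ge N^{-d}.
\end{equation}
Fix this $\lambda$, and from now on write $S=S_\lambda$ and $\mu=\mu_\lambda$.

\subsubsection{Choosing a configuration}
For a function $F$ of a multiset, let $\Delta_eF(S)=F(S+e)-F(S)$. For a tuple of points $\be=(e_0,\dots,e_k)$ put
\[
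Q_\be(S)=\Delta_{e_1}\cdots\Delta_{e_k}G(S;e_0),\qquad f(\be)=\E\,Q_\be(S).
\]
Note that $|Q_\be|\le2^k$.

The \emph{shape} $\Gamma$ of $\be$ records, in each mode, which of the indices $\omega_0,\dots,\omega_k$ agree. We call $k$ the \emph{size} of the shape. By permutation invariance, $f(\be)=f(\Gamma,z)$ depends only on the shape and on the marks $z=(z_0,\dots,z_k)$. Let $v(\Gamma)$ be the number of distinct vertices, and let $\pi(\Gamma)$ be the probability that $k+1$ independent uniform indices have shape $\Gamma$. For $k\le q$,
\begin{equation}\label{eq:pi}
\pi(\Gamma)=(1+o(1))\,N^{v(\Gamma)-d(k+1)}.
\end{equation}
Let $\E_z$ denote expectation over independent marks $z_0\sim\nu$ and $z_1,\dots,z_k\sim\nu_\lambda$. Define
\[
\beta(\Gamma)=\E_zf(\Gamma,z)^2,\qquad w(\Gamma)=n^k\pi(\Gamma)\beta(\Gamma),\qquad W_k=\sum_{\Gamma\text{ of size }k}w(\Gamma).
\]
Equivalently, $W_k=\E_{e_0}\int f(e_0,\dots,e_k)^2\,d\mu^k$. Apply the identity \eqref{eq:fock} of the appendix to $G(\cdot\,;e_0)$ and average over $e_0$. This gives $\sum_kW_k/k!=\E G^2\le1$. Together with \eqref{eq:deriv}, we obtain
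\begin{equation}\label{eq:W}
W_k\le k!,\qquad W_0\ge\big(\Phi'(\lambda)/n\big)^2\ge N^{-3d}.
\end{equation}

Call $w(\Gamma)L^{-k/2}$ the \emph{score} of a shape of size $k$. There are $O(1)$ shapes of size at most $q$. Fix one of maximal score, call it $\Gamma$, and let $k$ be its size and $\beta=\beta(\Gamma)$. Comparison with the unique shape of size zero gives
\begin{equation}\label{eq:wlow}
w(\Gamma)\ge N^{-3d}L^{k/2}\ge L^{k-q},\qquad\beta\ge N^{-d(q+3)}.
\end{equation}

\begin{lem}\label{lem:nocover}
A tuple of shape $\Gamma$ contains no even cover.
\end{lem}
\begin{proof}
Suppose that the points indexed by $I\subseteq\{0,\dots,k\}$ form an even cover. Then $I'=I\setminus\{0\}$ is nonempty. For $J\subseteq I'$, let $\be-J$ be the tuple with the points in $J$ deleted, and let $\Gamma-J$ be its shape.

The operator $\prod_{j\in I'}(1+\Delta_{e_j})$ adds all the points of $I'$ to its argument. Hence $\sum_{J\subseteq I'}Q_{\be-J}(S)$ is a linear combination of values of $D$ on multisets containing the even cover. All these values are zero. Taking expectations,
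\[
f(\be)=-\sum_{\emptyset\ne J\subseteq I'}f(\be-J).
\]
By the triangle inequality in $L^2$, some nonempty $J\subseteq I'$ has $\beta(\Gamma-J)\ge4^{-q}\beta$.

Consider a vertex that disappears when $J$ is deleted. It occurs only in points of $J$, and it occurs an even number of times in $I$. So it occurs at least twice in $J$. At most $d|J|/2$ vertices therefore disappear, and \eqref{eq:pi} gives $\pi(\Gamma-J)\ge(1-o(1))N^{d|J|/2}\pi(\Gamma)$. The ratio of the score of $\Gamma-J$ to that of $\Gamma$ is at least
\[
(1-o(1))\,4^{-q}\big(N^{d/2}/n\big)^{|J|}.
\]
This exceeds $1$ because $n\le2N^{d/2-\varepsilon}$, contradicting the choice of $\Gamma$.
\end{proof}

\subsubsection{Measuring the configuration on one sample}
Let $P$ be a Poisson process with intensity $L\mu$. Let $\bar Q_\be(P)$ be the conditional mean of $Q_\be(P')$ given $P$, where $P'$ keeps each point of $P$ independently with probability $1/L$. Then $\E\bar Q_\be(P)=f(\be)$. For $\be$ of shape $\Gamma$, the variance of $\bar Q_\be(P)$ depends only on the marks. Denote it by $\mathcal V(z)$.

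\begin{lem}\label{lem:var}
$\E_z\mathcal V(z)=O(L^{-1/2})\,\beta$.
\end{lem}
\begin{proof}
Apply \eqref{eq:thin} to $Q_\be$ and integrate over the tuples of shape $\Gamma$. This gives
\[
n^k\pi(\Gamma)\,\E_z\mathcal V(z)\le\sum_{j\ge1}\frac{L^{-j}}{j!}W_{k+j}.
\]
If $k+j\le q$, maximality of the score implies $W_{k+j}=O(L^{j/2})\,w(\Gamma)$. These terms contribute $O(L^{-1/2})\,w(\Gamma)$. By \eqref{eq:W} and \eqref{eq:wlow}, the other terms contribute at most
\[
\sum_{j>q-k}(k+j)^kL^{-j}=O(L^{k-q-1})=O(L^{-1})\,w(\Gamma).
\]
Divide by $n^k\pi(\Gamma)$.
\end{proof}

Call $z$ \emph{good} if $f(\Gamma,z)^2\ge\beta/4$ and $\mathcal V(z)\le f(\Gamma,z)^2/16$. The marks that are not good contribute at most $\beta/4+16\,\E_z\mathcal V\le\beta/2$ to $\beta=\E_zf^2$. Since $|f|\le2^q$,
\begin{equation}\label{eq:good}
\PP(z\text{ is good})\ge4^{-q}\beta/2\ge4^{-q}N^{-d(q+3)}/2.
\end{equation}

Fix a good $z$. Put $\tau=\frac14N^{-d(q+3)/2}$, so that $\tau\le|f(\Gamma,z)|/2$, and let $\varphi(u)=\clip(u/\tau)$. For indices $\bw=(\omega_0,\dots,\omega_k)$ of shape $\Gamma$ and $s\in\{\pm1\}^k$, write
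\[
\be(\bw,s)=\big((\omega_0,z_0),(\omega_1,s_1z_1),\dots,(\omega_k,s_kz_k)\big),
\qquad\psi(s)=\E\,\varphi\big(\bar Q_{\be(\bw,s)}(P)\big).
\]
By permutation invariance, $\psi$ does not depend on $\bw$. For $s=(1,\dots,1)$, Chebyshev's inequality shows that $\varphi(\bar Q_{\be(\bw,s)}(P))=\sign f(\Gamma,z)$ with probability at least $3/4$. So $|\psi(1,\dots,1)|\ge1/2$.

This value is the sum of the $2^k$ Fourier coefficients $\hat\psi(J)=\E_s\,\psi(s)\prod_{j\in J}s_j$. Hence we can fix $J\subseteq[k]$ with
\begin{equation}\label{eq:kappa}
|\hat\psi(J)|\ge4\kappa,\qquad\kappa:=2^{-q-3}.
\end{equation}

\subsubsection{Finding a vector correlated with a factor}
Take a Poisson number, with mean $Ln$, of observations of the unknown $X$. Flip each mark with probability $(1-\lambda)/2$. The result is $X\cdot P$, with $P$ as above. From it define
\[
g(\bw)=2^{-k}\sum_{s\in\{\pm1\}^k}\Big(\prod_{j\in J}s_j\Big)\,\varphi\big(\bar Q_{\be(\bw,s)}(X\cdot P)\big)\in[-1,1].
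\]
By \eqref{eq:gauge}, and because $G$ is odd in $z_0$,
\[
\bar Q_{\be(\bw,s)}(X\cdot P)=X_{\omega_0}\,\bar Q_{\be(\bw,s')}(P),\qquad s'_j=s_jX_{\omega_j}.
\]
Since $\varphi$ is odd, a change of variables gives
\begin{equation}\label{eq:parity}
\E\,g(\bw)=\hat\psi(J)\prod_{j\in J\cup\{0\}}X_{\omega_j}.
\end{equation}

By Lemma \ref{lem:nocover}, some vertex of $\Gamma$ occurs an odd number of times among the points indexed by $J\cup\{0\}$. Let $a$ be its mode. Give all other vertices of $\Gamma$ fixed positions in $[N]$, distinct within each mode. Put the chosen vertex at position $i$, and call the resulting indices $\bw(i)$. They have shape $\Gamma$ for all but at most $q$ values of $i$. Set $u_i=g(\bw(i))$, and set $u_i=0$ at the exceptional values.

By \eqref{eq:parity}, $\E u_i=\pm\hat\psi(J)x^{(a)}_i$ at every other $i$, with a sign that does not depend on $i$. Thus \eqref{eq:kappa} gives $\E|\langle u,x^{(a)}\rangle|\ge4\kappa(N-q)\ge3\kappa N$. As $|\langle u,x^{(a)}\rangle|\le N$, we conclude that
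\begin{equation}\label{eq:corr}
\PP\big(|\langle u,x^{(a)}\rangle|\ge2\kappa N\big)\ge\kappa.
\end{equation}

Each quantity $\bar Q_\be(X\cdot P)$ is the mean of a variable bounded by $2^q$. That variable can be sampled by thinning the observed points and running the symmetrized test $2^{k+1}$ times. This uses no new observations. Polynomially many repetitions estimate the mean within $\kappa\tau$, except with probability $e^{-N}$. Hence we can compute a vector in $[-1,1]^N$ that is within $\kappa$ of $u$ in every coordinate.

The algorithm does not know $\lambda$, $\Gamma$, $J$, the chosen vertex, or a good $z$. It tries all $N^{2d}+1$ values of $\lambda$ and all $O(1)$ choices of shape, subset and vertex. For each $\lambda$ and shape it tries $N^{d(q+4)}$ independent draws of $z$. By \eqref{eq:good}, the draws for the correct $\lambda$ and $\Gamma$ include a good one with probability $1-o(1)$.

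All these trials are run on each of $\lceil\log^2N\rceil$ independent batches of observations, and for each of the $d$ cyclic relabelings of the modes. A relabeling produces observations of another atom, and every factor of $X$ is placed in mode $a$ by one relabeling. By \eqref{eq:corr}, with probability $1-o(1)$ the resulting list of $N^{O(1)}$ vectors contains $u^{(1)},\dots,u^{(d)}\in[-1,1]^N$ with
\begin{equation}\label{eq:list}
|\langle u^{(a)},x^{(a)}\rangle|\ge\kappa N\qquad\text{for every }a\in[d].
\end{equation}
With probability $1-o(1)$, the batches contain $O(Ln\log^2N)\le mN^\varepsilon$ observations in total.

\subsubsection{Exact recovery}
Take $M=\lceil C_1\theta^{-2}N\log N\rceil$ new observations $(\omega_t,Y_t)$, where $C_1$ is a large constant. For every $d$-tuple of vectors from the list, compute
\[
\hat x^{(a)}_i=\sign\Big(\sum_{t:\,\omega_t(a)=i}\sign(Y_t)\prod_{a'\ne a}u^{(a')}_{\omega_t(a')}\Big),
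\]
breaking ties arbitrarily. Keep both tensors $\pm\hat x^{(1)}\circ\cdots\circ\hat x^{(d)}$ as candidates.

Consider a tuple satisfying \eqref{eq:list}. Given the $a$-th coordinates of the indices, the summands are independent and bounded by $1$. Their mean is
\[
\theta\,x^{(a)}_i\prod_{a'\ne a}\frac{\langle u^{(a')},x^{(a')}\rangle}N,
\]
which has absolute value at least $\theta\kappa^{d-1}$. With probability $1-o(1)$, every sum has at least $M/(2N)$ terms. Hoeffding's inequality and a union bound then show that $\hat x^{(a)}=\pm x^{(a)}$ for every $a$, with probability $1-o(1)$. So $X$ is a candidate.

Finally, take $M$ further observations and return the candidate $X'$ maximizing $\sum_t\sign(Y_t)X'_{\omega_t}$. Two distinct atoms differ on at least a $1/N$ fraction of the entries. Indeed, their entrywise product is either identically $-1$, or takes both signs on every fiber in some mode. At each sampled entry where $X'$ and $X$ differ, the score of $X$ gains $2\sign(Z_t)$ over that of $X'$, and this has mean $2\theta$. So a fixed $X'\ne X$ scores at least as much as $X$ with probability at most
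\[
e^{-M/(8N)}+e^{-\theta^2M/(4N)}.
\]
There are $N^{O(1)}$ candidates, with an exponent that does not depend on $C_1$. A union bound completes the proof. \qed

\begin{rem}\label{rem:sym}
Suppose instead that $\omega$ is a uniform tuple of $d$ distinct elements of $[N]$ and $X_\omega=\prod_ax_{\omega(a)}$ for a single vector $x$. The theorem then holds with advantage $4\,d!\,m^2/N^d$. Take the vertices to be the elements of $[N]$, and symmetrize with one permutation and one sign vector. The expected number of even covers of size two is multiplied by $d!(1+o(1))$, and larger covers remain of lower order. The argument up to \eqref{eq:corr} is otherwise unchanged. In the last step one uses the same vector in all modes. The means change by $O(\theta/N)$, and distinct candidates still differ on an $\Omega(1/N)$ fraction of the indices.
\end{rem}

\subsection{Proof of Corollary \ref{cor:weak}}
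Compute $\hat T$ from the first $m-1$ observations, clipping its entries to $[-1,1]$ if necessary. Accept with probability $(1+\hat T_{\omega_m}\sign Y_m)/2$. On null observations this test accepts with probability $1/2$. On observations of a random atom it accepts with probability $1/2+\theta\,\E\langle\hat T,X\rangle/(2N^d)$. Its advantage is therefore at least $4m^2/N^d$, and Theorem \ref{thm:detect} applies. \qed

\subsection{Proof of Theorem \ref{thm:lower}}
Clipping does not increase the error, so assume $\|\hat T\|_\infty\le1$. Given an instance with $n=\lceil m/\varepsilon\rceil$ clauses, draw $m$ of its pairs $(\omega_t,b_t)$ uniformly with replacement and run the estimator on them. Output
\[
V=\sqrt\varepsilon+\frac{\max(g,0)}{2\sqrt\varepsilon},
\qquad g=1-\frac1n\sum_{t=1}^n(\hat T_{\omega_t}-b_t)^2.
\]

Suppose that the atom $X$ attains the value $v$ of the instance. Then $\|vX\|_M\le1$, and $vX$ has mean square loss $1-v^2$ on the instance. The guarantee of the estimator, applied to the empirical distribution, gives $\E g\ge v^2-\varepsilon$. Hence $\E V\ge(\varepsilon+v^2)/(2\sqrt\varepsilon)\ge v$, so $V$ is a certifier.

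To bound the cost, write $g=\frac1n\sum_t(2b_t\hat T_{\omega_t}-\hat T_{\omega_t}^2)$. The clauses that were drawn contribute at most $m/n\le\varepsilon$. For uniform labels, the labels of the other clauses are independent of $\hat T$. So $\E\max(g,0)\le\varepsilon+2/\sqrt n$, and the cost is at most $\frac32\sqrt\varepsilon+m^{-1/2}$. \qed

\subsection{Proof of Theorem \ref{thm:simple}}
Every certifier has cost at least $\E|\frac1m\sum_tb_t|\ge1/m$. So in part (i), inequality \eqref{eq:agn} shows that (a) implies (b), separately for each $\Pi$. Theorem \ref{thm:lower} gives the converse; we may assume $m\ge1/\varepsilon$ there by ignoring extra observations.

In part (ii), $\theta$ is a positive constant. Assume (a) and fix $c'>c$. Choose $c''>c$ and $\varepsilon>0$ with $c''+2\varepsilon\le\min(c',d/2)$. Theorem \ref{thm:detect}, applied to the detector for $N^{c''}$ observations, gives (b).

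Assume (b) and fix $c'>c$. Run the recovery algorithm for an exponent strictly between $c$ and $c'$, and test whether its output has empirical correlation at least $\theta/2$ with the signs of the remaining observations. This test has advantage $1-o(1)$. \qed

\section{Future directions and open problems}
We have shown that an improved algorithm for random XOR gives an equally improved algorithm for tensor completion: for the whole M-norm ball if it refutes, and for rank-one sign tensors if it only detects. The following questions remain open.
\begin{itemize}
\item Under uniform sampling, completion of general tensors of bounded M-norm is derived here from refutation. We do not know whether detection would suffice. The proof of Theorem \ref{thm:detect} uses that sign changes act transitively on $T_\pm$, and this fails in higher rank.
\item Theorem \ref{thm:lower} needs an estimator that works for every sampling distribution and for misspecified data. It would be useful to obtain a certifier from a guarantee for uniform sampling and Gaussian noise alone.
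\item In Theorem \ref{thm:detect}, the exponent of the running time grows as $\varepsilon$ tends to zero. We do not know whether the factor $N^\varepsilon$ can be made polylogarithmic in polynomial time.
\item Both reductions call the XOR algorithm many times. For specific certifiers, the averages in \eqref{eq:mc} may admit much faster approximations.
\end{itemize}

\appendix
\section{Variance under subsampling}
Let $S$ be a Poisson process with finite intensity $\mu$ on a measurable space, and let $F$ be a bounded measurable function of $S$. The Fock space identity of Last and Penrose \cite[Theorem 1.1]{LP} states that
\begin{equation}\label{eq:fock}
\E F(S)^2=\big(\E F(S)\big)^2+\sum_{j\ge1}\frac1{j!}\int\big(\E\,\Delta_{e_1}\cdots\Delta_{e_j}F(S)\big)^2\,d\mu^j .
\end{equation}

\begin{lem}
Let $P$ be a Poisson process with intensity $L\mu$, where $L\ge1$. Let $P'$ keep each point of $P$ independently with probability $1/L$, and put $\bar F(P)=\E[F(P')\mid P]$. Then $\E\bar F(P)=\E F(S)$ and
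\begin{equation}\label{eq:thin}
\Var\bar F(P)=\sum_{j\ge1}\frac{L^{-j}}{j!}\int\big(\E\,\Delta_{e_1}\cdots\Delta_{e_j}F(S)\big)^2\,d\mu^j .
\end{equation}
\end{lem}
\begin{proof}
The process $P'$ has the law of $S$. An added point survives the thinning with probability $1/L$, so $\Delta_e\bar F=L^{-1}\overline{\Delta_eF}$. Iterating gives
\[
\E\,\Delta_{e_1}\cdots\Delta_{e_j}\bar F(P)=L^{-j}\,\E\,\Delta_{e_1}\cdots\Delta_{e_j}F(S).
\]
Now apply \eqref{eq:fock} to $\bar F$ with intensity $L\mu$.
\end{proof}
\end{document}
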